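# The Asymptotically Optimal Decoding Delay of Low Probability of Detection Communication with a Noisy Return Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter must deliver $k$ nats with error probability $\epsilon_{\rm dec}$ and probability of detection $\epsilon_{\rm det}$. This paper determines, to first order, how soon the receiver can decode. The channel is amplitude-limited Gaussian, or discrete with positive transition probabilities to the receiver and mild non-degeneracy conditions. The code book and the decoding instant are secret. The receiver may answer over a noisy return link, which the adversary overhears but which need not be concealed. As $\epsilon_{\rm det},\epsilon_{\rm dec}\to0$ with $k\gg\log(1/\epsilon_{\rm det})$, the least mean delay is asymptotic to $\frac49n_0+\log(1/\epsilon_{\rm dec})/D_*$. Here $n_0$ is the block length prescribed by the square-root law and $D_*$ is an explicit constant. When the second term is $O(n_0)$, all achievable limiting delay distributions are characterised. For fixed $\epsilon_{\rm det}$ and a deadline met with probability tending to one, the reliability function is found at every throughput below capacity, and is a parabola.

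## I. Introduction

A covert report is often useful only if it arrives soon and can be trusted. The designer of a *low probability of detection* (LPD) link therefore needs to know how long the receiver must wait for $k$ nats, given a decoding error probability $\epsilon_{\rm dec}$ and a probability of detection $\epsilon_{\rm det}$.

Codes of fixed length obey the *square-root law* (SRL) [2]–[4], and need a block length $n_0$ of order $k^2/\epsilon_{\rm det}^2$. For binary-input channels under a variational distance constraint, Tahmasbi and Bloch [5] found the constant, and Zhang *et al.* [6] recently settled the second-order term. High reliability is expensive, with error exponents on the scale of the square root of the block length [7]. Letzepis [1] made this cost explicit at finite block length. His achievable rate peaks at a particular block length, at a value of order $\epsilon_{\rm det}^2/\log(1/\epsilon_{\rm dec})$. These works fix the block length in advance and keep the receiver silent. They leave open what the best block length is without those restrictions.

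Relaxations of both kinds have been studied in other settings. Hiding a code word in a uniformly chosen slot increases the throughput relative to the slot length [8], [9], although the wait for the slot is not charged there. In ordinary communication with noiseless feedback and vanishing error probability, a variable block length leaves the capacity unchanged and gives Burnashev's linear reliability function [10], [11]. Nakiboğlu and Gallager [12] extended that result to cost constraints. For noisy feedback, bounds on the reliability function appear in [14]–[16].

This paper allows a random decoding time, charges all waiting, and gives the receiver a noisy return link. Only the transmitter has to hide, and the adversary is not told when decoding occurs. Section II states the model and the channel assumptions. Section III bounds the probability of detection in terms of how the signal is spread over time. Section IV contains the main results.

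1. Let $\epsilon_{\rm det},\epsilon_{\rm dec}\to0$ with $k\gg\log(1/\epsilon_{\rm det})$, and put $n_1=\log(1/\epsilon_{\rm dec})/D_*$. If $n_1=O(n_0)$, the achievable delays are exactly those stochastically no smaller than $n_1+n_0Z$, for some $Z\ge0$ whose density satisfies $\int f^2\le1$ (Theorem 1).
2. In the same limit the least mean delay is asymptotic to $\frac49n_0+n_1$ (Theorem 2). When $\log(1/\epsilon_{\rm dec})=o(k)$ no return link is needed, and a random block length raises the SRL constant by exactly $3/2$.
3. For fixed $\epsilon_{\rm det}$ and a deadline $n$ met with probability tending to one, the error probability decays exponentially in $n$. The exponent is determined at all throughputs below capacity, for every discrete return link of positive capacity (Theorem 3).

Section V treats the binary symmetric channel (BSC) and the additive white Gaussian noise (AWGN) channel. It also finds the exponent under a strict deadline for the BSC with a noiseless return link.

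Several ingredients are borrowed. The division into a data phase and a confirmation phase is due to Yamamoto and Itoh [11], and the converse is divided similarly, as in [10], [13]. Kim, Lapidoth and Weissman [16] let the receiver echo its decision while the transmitter stays silent unless the echo is wrong. Their one-bit converse pairs the typical observations of two different runs, an idea also used in Appendix B.

## II. Preliminaries

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy and $\Phi$ is the standard normal distribution function.

A transmitter (Tx) feeds a memoryless channel. On input $x$, the receiver (Rx) observes $Y\sim P_x$ and the adversary's detector (Dx) independently observes $W\sim Q_x$. The innocent symbol is $x_0$, with output laws $P_0$ and $Q_0$. Throughout, the channel is of one of two kinds.

* *Discrete.* The alphabets are finite, there are at least two inputs, and all $P_x(y)$ are positive. For $x\ne x_0$, $P_x\ne P_0$ and $Q_x\ll Q_0$. The law $Q_0$ is not a mixture of the $Q_x$, $x\ne x_0$.
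* *Gaussian.* The input satisfies $|x|\le a_{\max}$ with $0<a_{\max}<\infty$, and $x_0=0$. The outputs are $P_x=\mathcal N(x,\sigma_{\rm Rx}^2)$ and $Q_x=\mathcal N(x,\sigma_{\rm Dx}^2)$, with positive variances.

The *return link* is an independent finite-alphabet memoryless channel of positive capacity. When the Rx inputs $u$, the Tx observes $V\sim B_u$.

The message $m$ is uniform on $\{1,\ldots,M\}$, and $k=\log M$. As in [1], the code book is hidden from the Dx: the Tx and Rx share a secret $S$ of unrestricted size, independent of $m$, which includes all their randomisation. At time $i=1,2,\ldots$ they send
$$X_i=\varphi_i(S,m,V^{i-1}),\qquad U_i=\psi_i(S,Y^i).$$
The Rx outputs $\hat m$ at a stopping time $T$ of its observations $(S,Y^i)$. Failure to stop counts as an error.

The Dx knows the protocol and observes every $W_i$ and every $U_i$, but not $S$ or $T$. Under $\mathcal H_1$ the Tx follows the code. Under $\mathcal H_0$ it sends $x_0$ throughout. The Rx follows the code in both cases, like a base station whose presence is public. A $(k,\epsilon_{\rm dec},\epsilon_{\rm det})$ *code* has $\Pr\{\hat m\ne m\}\le\epsilon_{\rm dec}$, and the two laws of the Dx's observations are within variational distance $\epsilon_{\rm det}$.

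A *kernel* is the law of a finitely supported input $\tilde X\neq x_0$. Write $d(x)=D(P_x\|P_0)$, $\bar d=\mathbb E\,d(\tilde X)$ and $\tilde Q=\mathbb E\,Q_{\tilde X}$, and let $\chi^2=\int(d\tilde Q/dQ_0-1)^2dQ_0$. Define
$$L=\sup_{\rm kernels}\frac{\bar d}{\sqrt{\chi^2}},\qquad \Gamma=\Phi^{-1}\Big(\frac{1+\epsilon_{\rm det}}2\Big),\qquad C=2\Gamma L,\qquad n_0=\frac{k^2}{C^2}.\tag{1}$$
For binary inputs, $C$ is the SRL constant of [5]. Note that $2\Gamma\sim\sqrt{2\pi}\,\epsilon_{\rm det}$ as $\epsilon_{\rm det}\to0$. Further define
$$D_{\rm f}=\max_xD(P_0\|P_x),\qquad D_{\rm r}=\max_{p_U}\sum_{u,u'}p_U(u)p_U(u')D(B_u\|B_{u'}),$$
$$D_*=\min\{D_{\rm f},D_{\rm r}\},\qquad n_1=\frac1{D_*}\log\frac1{\epsilon_{\rm dec}}.\tag{2}$$
A noiseless return link has $D_{\rm r}=\infty$, but always $0<D_*<\infty$. Finally, let $A_t=\sum_{i\le t}d(X_i)$ denote the divergence sent by time $t$.

The following properties allow both kinds of channel to be treated together.

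**Lemma 1.** *The constant $L$ is positive and finite. There are a constant $K$ and a function $g$ such that, for all $x,x'$, one has $d(x)\le K$ and*
$$\mathrm{Var}_{P_x}\log\frac{P_x}{P_{x'}}\le K\big(d(x)+d(x')\big),\qquad D(P_x\|P_{x'})\le\min\{D_{\rm f},K\sqrt{d(x')}\}+K\sqrt{d(x)}.\tag{3}$$
*Moreover, $\mu(x)=\mathbb E_{Q_x}g$ satisfies $\mu(x_0)=0$ and*
$$\mu(x)\ge d(x)/L,\qquad|\mathrm{Var}_{Q_x}g-1|\le K\mu(x),\qquad\mathbb E_{Q_x}|g|^3\le K.\tag{4}$$

*Proof.* In the discrete case, (3) follows from finiteness, since $d(x)>0$ for $x\ne x_0$. Put $\xi_x=Q_x/Q_0-1\in L^2(Q_0)$. The convex hull of the points $\xi_x/d(x)$, $x\neq x_0$, is compact and excludes zero. Its point $\xi^*$ of least norm has norm $1/L$, and $\langle\xi_x/d(x),\xi^*\rangle\ge1/L^2$ by convexity. Take $g=L\xi^*$. It has mean zero and unit variance under $Q_0$, and $\mu(x)=\langle\xi_x,g\rangle\ge d(x)/L$. The rest of (4) follows from finiteness.

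In the Gaussian case the log-likelihood ratio has mean $(x-x')^2/(2\sigma_{\rm Rx}^2)$ and twice that variance, which gives (3). Take $g(w)=(w^2/\sigma_{\rm Dx}^2-1)/\sqrt2$ and $L_0=\sigma_{\rm Dx}^2/(\sqrt2\sigma_{\rm Rx}^2)$. Then $\mu(x)=d(x)/L_0$, $\mathrm{Var}_{Q_x}g=1+2x^2/\sigma_{\rm Dx}^2$, and the third moment is bounded. The Cauchy–Schwarz inequality gives $\bar d/L_0=\mathbb E_{\tilde Q}g\le\sqrt{\chi^2}$, so $L\le L_0$. The kernel uniform on $\{\pm a\}$ has $\chi^2=\cosh(a^2/\sigma_{\rm Dx}^2)-1$, and letting $a\to0$ gives $L=L_0$. ∎

## III. Detection Error Probability

A Dx that expects the Tx to hurry should weight its early observations most heavily. The first lemma analyses this test for an arbitrary code.

**Lemma 2.** *Let $h_1,\ldots,h_n\ge0$ satisfy $\sum h_i^2=1$, and let $h_*=\max h_i$ and $\theta\ge0$. Every code satisfies*
$$\epsilon_{\rm det}\ge\mathbb E\,\Phi\Big(\frac1L\sum_{i\le n}h_id(X_i)-\theta\Big)-\Phi(-\theta)-K_\theta h_*,\tag{5}$$
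*where $K_\theta$ depends only on $\theta$ and the channel.*

*Proof.* By enlarging $K_\theta$ one may assume that $h_*$ is small. The Dx declares $\mathcal H_1$ when $G=\sum h_ig(W_i)>\theta$. The Dx's noise never affects the inputs, so the $W_i$ are independent given $X^n=x^n$, with laws $Q_{x_i}$. Then $G$ has mean $\nu=\sum h_i\mu(x_i)$ and a variance $v$ with $|v-1|\le Kh_*\nu$. The third absolute central moments of its terms sum to $O(h_*)$.

If $Kh_*\nu\le1/2$, the Berry–Esseen theorem gives $\Pr\{G>\theta\}=\Phi((\nu-\theta)/\sqrt v)+O(h_*)$. Replacing $v$ by $1$ changes this by
$$O\big(h_*\nu|\nu-\theta|e^{-(\nu-\theta)^2/3}\big)=O(h_*).$$
This case includes $\mathcal H_0$, where $\nu=0$.

If $Kh_*\nu>1/2$, then $\nu\ge2\theta$ and $v\le3Kh_*\nu$. Chebyshev's inequality gives $\Pr\{G\le\theta\}\le4v/\nu^2=O(h_*^2)$.

In both cases $\Pr\{G>\theta\mid x^n\}\ge\Phi(\nu-\theta)-O(h_*)$. Use $\mu\ge d/L$, average over $X^n$ and subtract the false alarm probability. ∎

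Equal weights and $\theta=0$ show that
$$\Pr\{A_n>n^{3/4}\}\to0\quad\text{if }n\to\infty\text{ and }\epsilon_{\rm det}\to0.\tag{6}$$

The matching scheme places the sparse signalling of [1], [3], [4] in a random slot.

**Definition 1 (Slotted sparse signalling).** Fix a kernel and probabilities $p_1,\ldots,p_J$. Divide the first $Js$ channel uses into slots of length $s$. The secret selects slot $j$ with probability $p_j$. In that slot the symbols are independent, each drawn from the kernel with probability $\tau$ and equal to $x_0$ otherwise. All other symbols equal $x_0$.

**Lemma 3.** *Let $\delta_0$ be the variational distance between the laws of $(W_i)$ under this signalling and under $\mathcal H_0$. Put $\sigma^2=s\tau^2\chi^2\sum_jp_j^2$ and let $s\to\infty$.*

*(a) If $\sigma\to0$, then $\delta_0\sim\sigma/\sqrt{2\pi}$.*

*(b) If $J=1$ and $\sigma\to\sigma_0\in(0,\infty)$, then $\delta_0\to2\Phi(\sigma_0/2)-1$.*

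*Proof.* Work under $\mathcal H_0$, where the variables $\xi_i=(d\tilde Q/dQ_0)(W_i)-1$ are i.i.d. with mean zero and variance $\chi^2$. The likelihood ratio is
$$\Lambda=\sum_jp_j\prod_{i\in\text{slot }j}(1+\tau\xi_i),$$
and $\delta_0=\frac12\mathbb E|\Lambda-1|=\mathbb E(1-\Lambda)_+$.

For (a), each product equals $1+\tau\sum\xi_i$ plus a remainder with second moment $(1+\tau^2\chi^2)^s-1-s\tau^2\chi^2=O(\sigma^4)$. The linear part of $\Lambda-1$ has variance $\sigma^2$. By the central limit theorem and uniform integrability, its mean absolute value is asymptotic to $\sigma\sqrt{2/\pi}$.

For (b), $\max_i|\tau\xi_i|\to0$ in probability. Hence $\log\Lambda=\tau\sum\xi_i-\frac12\tau^2\sum\xi_i^2+o_P(1)$, which converges in law to $\mathcal N(-\sigma_0^2/2,\sigma_0^2)$. The function $(1-e^z)_+$ is bounded and continuous, and its mean under this law is $2\Phi(\sigma_0/2)-1$. ∎

Thus, at small $\epsilon_{\rm det}$, detectability depends on the Euclidean norm of the slot distribution. The delay depends on where that distribution puts its mass.

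## IV. LPD Delay and Reliability

The main results rest on three further lemmas. The first applies Gallager's bound [17] to sparse signalling, following [1], but with a different estimate of the exponent.

**Lemma 4.** *Fix a kernel and $\eta>0$. Let $k\to\infty$ and $\tau\to0$ with $s\tau\bar d=(1+\eta)k$. For some $c>0$, a code book of $M$ independent sparse words of length $s$ eventually has ensemble-average error probability at most $e^{-ck}$.*

*Proof.* For $0<\rho\le1$ put $\zeta(y)=\mathbb E[(P_{\tilde X}(y)/P_0(y))^{1/(1+\rho)}]-1$. Gallager's bound is $e^{\rho k}[\mathbb E_{P_0}(1+\tau\zeta)^{1+\rho}]^s$. Since $(1+z)^{1+\rho}\le(1+z)(1+\rho z)$ for $z\ge-1$, its logarithm is at most
$$\rho k+s\tau(1+\rho)\mathbb E_{P_0}\zeta+s\tau^2\mathbb E_{P_0}\zeta^2.$$
As $\rho\to0$, $-(1+\rho)\mathbb E_{P_0}\zeta/\rho\to\bar d$. For a small fixed $\rho$ the display is therefore at most $-\rho\eta k/2+O(\tau k)$. ∎

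The second lemma shows that a tentative decision can be confirmed at almost no cost in detectability.

**Lemma 5.** *Fix $\eta\in(0,1)$, and let $k\to\infty$ and $N/k\to\infty$. Suppose a code ignores the return link, decodes at a time $T_0$ determined by $S$, and sends only $x_0$ after $T_0$. Let $e_0$ be its error probability and $\delta_0$ the variational distance of its sequence $(W_i)$ from that under $\mathcal H_0$. Then eventually there is a code with*
$$\epsilon_{\rm dec}\le e^{-(1-\eta)ND_*},\qquad\epsilon_{\rm det}\le\delta_0+e_0+O(1/N).$$
*It satisfies $\Pr\{T\ne T_0+N\}\le e_0+O(1/N)$, and $T\le T_0+O(N)$ always.*

*Proof.* See Appendix A.

The third lemma shows that confirmation cannot be made faster, and cannot usefully begin before nearly all the data have been sent.

**Lemma 6.** *Fix $\eta\in(0,1)$. Consider codes with $k\to\infty$ and $\epsilon_{\rm dec}\to0$, and integers $0\le t\le n$ with $n\to\infty$. Suppose*
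$$\liminf\Pr\{A_t\le(1-\eta)k,\ A_n\le n^{3/4},\ T\le n\}>0.\tag{7}$$
*Then eventually $t<n$, and $\log(1/\epsilon_{\rm dec})\le(n-t)D_*+o(n)$.*

*Proof.* See Appendix B.

Now consider a sequence of requirements $(k,\epsilon_{\rm dec},\epsilon_{\rm det})$ with
$$\epsilon_{\rm det}\to0,\qquad\epsilon_{\rm dec}\to0,\qquad k/\log(1/\epsilon_{\rm det})\to\infty.\tag{8}$$
A probability distribution function $F$ on $[0,\infty)$ is an *achievable delay profile* if there are codes that eventually meet these requirements and satisfy
$$\liminf\Pr\{T\le n_1+(z+\eta)n_0\}\ge F(z)\quad\text{for all }z\ge0,\ \eta>0.$$

**Theorem 1.** *Assume (8) and $n_1=O(n_0)$. Then $F$ is an achievable delay profile if and only if there is a probability density $f$ on $[0,\infty)$ such that*
$$\int_0^\infty f^2\le1\qquad\text{and}\qquad F(z)\le\int_0^zf\quad\text{for all }z\ge0.\tag{9}$$

**Theorem 2.** *Assume (8). The infimum of $\mathbb E\,T$ over all $(k,\epsilon_{\rm dec},\epsilon_{\rm det})$ codes is*
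$$(1+o(1))\left[\frac49\cdot\frac{k^2}{2\pi L^2\epsilon_{\rm det}^2}+\frac{\log(1/\epsilon_{\rm dec})}{\min\{D_{\rm f},D_{\rm r}\}}\right].\tag{10}$$
*If $\log(1/\epsilon_{\rm dec})=o(k)$, then (10) and every profile in Theorem 1 are attained without using the return link.*

*Proof.* See Appendix C. The converse parts use only $k\to\infty$ in place of the last condition in (8).

Condition (9) implies $F(z)\le\sqrt z$. A code of fixed length therefore needs $n_0+n_1$ channel uses to first order. The uniform density on $[0,1]$ meets the same deadline with high probability and halves the mean of the first term. The mean is minimised by the triangular density
$$f^*(z)=\tfrac98\big(\tfrac43-z\big)_+,\tag{11}$$
which occasionally overruns that deadline. When $n_1=o(n_0)$ it delivers $k\sim\frac32C\sqrt{\mathbb E\,T}$ nats.

The optimal block length question of [1] can now be answered for this model when the reliability requirement is stringent.

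**Corollary 1.** *Let $\epsilon_{\rm det}\to0$ and $\epsilon_{\rm det}\sqrt{\log(1/\epsilon_{\rm dec})}/\log(1/\epsilon_{\rm det})\to\infty$. Among code sequences with $k\to\infty$, the largest rate $k/\mathbb E\,T$ is asymptotic to*
$$\frac{3C}4\sqrt{\frac{D_*}{\log(1/\epsilon_{\rm dec})}}.$$
*It is attained with $k\sim\frac32C\sqrt{n_1}$ and $\mathbb E\,T\sim2n_1$.*

*Proof.* One has $4k^2/(9C^2)+n_1\ge4k\sqrt{n_1}/(3C)$, with equality at $k=\frac32C\sqrt{n_1}$. This value satisfies (8), so Theorem 2 applies. ∎

This peak has order $\epsilon_{\rm det}/\sqrt{\log(1/\epsilon_{\rm dec})}$, the square root of the order in [1].

When delay is measured by a deadline, $\epsilon_{\rm det}$ need not be small. Fix $\epsilon_{\rm det}\in(0,1)$. Let $\mathcal E(R)$ be the supremum of $\liminf\frac1n\log(1/\epsilon_{\rm dec})$ over code sequences with $k/\sqrt n\to R$ and $\Pr\{T>n\}\to0$.

**Theorem 3.** *For $0<R<C$,*
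$$\mathcal E(R)=\min\{D_{\rm f},D_{\rm r}\}\Big(1-\frac{R^2}{C^2}\Big).\tag{12}$$
*For $R>C$, no such sequence has $\epsilon_{\rm dec}\to0$.*

*Proof.* For achievability, fix a small $\eta>0$ and a kernel with $\bar d/\sqrt{\chi^2}\ge L/(1+\eta)$. Use a secret sparse code book in a single slot, with $s=\lceil(1+\eta)^6n_0\rceil$ and $s\tau\bar d=(1+\eta)k$. Then $\sigma$ tends to a limit of at most $2\Gamma/(1+\eta)$, so $\lim\delta_0<\epsilon_{\rm det}$ by Lemma 3(b). Lemma 4 gives $e_0\to0$. Apply Lemma 5 with $N=n-s$, note that $n_0/n\to R^2/C^2$, and let $\eta\to0$.

For the converse, assume $\epsilon_{\rm dec}\to0$ and put $t=\min\{n,\lfloor(1-\eta)^4n_0\rfloor\}$. Apply Lemma 2 with $\theta=\Gamma$ and $h_i$ proportional to $t^{-1/2}\mathbf 1\{i\le t\}+n^{-5/8}$. The normalising factor tends to one. If $A_t>(1-\eta)k$ or $A_n>n^{3/4}$, then $L^{-1}\sum h_id(X_i)\ge2\Gamma/(1-\eta)-o(1)$. Since $\epsilon_{\rm det}+\Phi(-\Gamma)=\Phi(\Gamma)$,
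$$\liminf\Pr\{A_t\le(1-\eta)k,\ A_n\le n^{3/4}\}\ge1-\frac{\Phi(\Gamma)}{\Phi\big(\frac{1+\eta}{1-\eta}\Gamma\big)}>0.\tag{13}$$
Thus (7) holds. If $R<C$, Lemma 6 gives the upper bound in (12) as $\eta\to0$. If $R>C$, then eventually $t=n$ for small $\eta$, contradicting Lemma 6. ∎

Burnashev's straight line becomes a parabola because, under the SRL, a fraction $R/C$ of the maximum payload takes a fraction $R^2/C^2$ of the time. Once $D_{\rm r}\ge D_{\rm f}$, noise in the return link costs nothing to first order.

## V. LPD Communication Examples

### A. Binary Symmetric Channel

Let the Rx, Dx and return channels be BSCs with crossover probabilities $p,q,r\in(0,\frac12)$, and let $x_0=0$. Then
$$D_{\rm f}=(1-2p)\log\frac{1-p}p,\qquad D_{\rm r}=\frac{1-2r}2\log\frac{1-r}r,\qquad L=\frac{\sqrt{q(1-q)}}{1-2q}D_{\rm f}.$$
For $p=0.1$, a return link with $r\le0.024$ already attains the values of (10) and (12) for a noiseless link.

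With a noiseless return link, a strict deadline can also be handled. This uses a theorem of Berlekamp [18] (see also [15, eq. (3)]). On a BSC with noiseless feedback, the least average error probability at block length $N$ is $e^{-NE_{\rm B}+o(N)}$, where
$$E_{\rm B}=-\log\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big).$$
This holds for three messages, and also for $M\to\infty$ with $\log M=o(N)$.

**Theorem 4.** *Let the Rx and Dx channels be the BSCs above and the return link be binary and noiseless. Fix $\epsilon_{\rm det}\in(0,1)$ and $0<R<C$. Among codes with $k/\sqrt n\to R$ and $T\le n$ always, the supremum of $\liminf\frac1n\log(1/\epsilon_{\rm dec})$ is $E_{\rm B}(1-R^2/C^2)$.*

*Proof.* See Appendix D.

For $p=0.1$, $E_{\rm B}\approx0.445$ and $D_{\rm f}\approx1.758$. Tolerating a rare late decision therefore nearly quadruples the exponent.

### B. AWGN Channel

Here $L=\sigma_{\rm Dx}^2/(\sqrt2\sigma_{\rm Rx}^2)$ and $D_{\rm f}=a_{\max}^2/(2\sigma_{\rm Rx}^2)$. Under (8), the least mean delay is asymptotic to
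$$\frac4{9\pi}\,\frac{\sigma_{\rm Rx}^4}{\sigma_{\rm Dx}^4}\,\frac{k^2}{\epsilon_{\rm det}^2}+\max\Big\{\frac{2\sigma_{\rm Rx}^2}{a_{\max}^2},\frac1{D_{\rm r}}\Big\}\log\frac1{\epsilon_{\rm dec}}.$$
The noise power ratio highlighted in [1] governs only the first term. The cost of reliability depends on neither the Dx's channel nor $\epsilon_{\rm det}$, because the Tx uses its full amplitude only on an event of probability $o(\epsilon_{\rm det})$.

## VI. Conclusion

This paper found the first-order decoding delay of LPD communication with a secret code book and an overheard return link, for the discrete and Gaussian channels of Section II. In the limit (8), the delay separates into a data term and a confirmation term. The best data term is random, with a triangular law whose mean is $4/9$ of the SRL block length. The confirmation term is linear in $\log(1/\epsilon_{\rm dec})$. At fixed $\epsilon_{\rm det}$, the same separation gives the exact reliability function for a deadline met with high probability.

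Three cases are not settled here: the least mean delay at fixed $\epsilon_{\rm det}$, strict deadlines beyond Theorem 4, and an Rx that must itself remain undetected.

## Appendix A: Proof of Lemma 5

If $D_{\rm r}=\infty$, the Tx replaces each $V_i$ by a uniform symbol with a small fixed probability. This makes $D_{\rm r}$ finite while keeping it above $D_{\rm f}$. So assume $D_{\rm r}<\infty$. All log-likelihood ratios of the return link are then bounded.

Let $p_U$ attain $D_{\rm r}$ and $x^*$ attain $D_{\rm f}$. Choose $\gamma>0$ and an integer $I$ with
$$(1-1/I)(D_*-2\gamma)>(1-\eta)D_*.$$
Divide the $N$ uses after $T_0$ into $I$ sub-blocks of length $b=\lfloor N/I\rfloor$, ignoring the remainder. Below, $c$ denotes positive constants.

*Echo book.* Draw a word $u(m)$ of length $N$, i.i.d. from $p_U$, for each message. Call the book good if, on every sub-block and for all $m\ne m'$,
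$$\sum_iD(B_{u_i(m)}\|B_{u_i(m')})\ge b(D_{\rm r}-\gamma).$$
By Hoeffding's inequality and $k=o(N)$, it is bad with probability at most $IM^2e^{-cb}=O(1/N)$. The secret contains a book conditioned on being good.

*Confirmation.* The Rx sends $u(m_0)$, where $m_0$ is its tentative decision. After each sub-block the Tx tests whether
$$\sum_i\log\frac{B_{u_i(m)}(V_i)}{B_{u_i(m')}(V_i)}\ge b(D_{\rm r}-2\gamma)\quad\text{for all }m'\ne m.\tag{14}$$
It sends $x_0$ until a test fails, and $x^*$ in all later sub-blocks. The Rx accepts $m_0$ at time $T_0+N$ if every sub-block satisfies
$$\sum_i\log\frac{P_0(Y_i)}{P_{x^*}(Y_i)}\ge b(D_{\rm f}-2\gamma).\tag{15}$$

*Retransmission.* The Rx next reports acceptance or rejection with one of two secret words of length $\kappa N$, drawn i.i.d. from $p_U$. If the Tx decodes a rejection, it resends $m$ with an ordinary random code of length $\kappa N$. It sends $x_0$ at all other times. An Rx that rejected decodes the retransmission. By Gallager's bound with $\rho=1$, these steps fail with probability at most $2Me^{-c\kappa N}$. This is below $e^{-ND_*}$ for a large fixed integer $\kappa$.

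At every time not yet specified, including before $T_0$, the Rx sends fresh secret symbols drawn from $p_U$. This prevents the echo from revealing $T_0$.

*Error probability.* Suppose $m_0\ne m$. By Markov's inequality for the likelihood ratio with $m'=m_0$, each sub-block passes (14) with probability at most $e^{-b(D_{\rm r}-2\gamma)}$, independently. Given the inputs, each sub-block filled with $x^*$ likewise passes (15) with probability at most $e^{-b(D_{\rm f}-2\gamma)}$, independently. Let $j$ be the first sub-block to fail (14), with $j=I$ if none does. Summing over $j$, the probability of acceptance is at most
$$\sum_{j=1}^Ie^{-(j-1)b(D_{\rm r}-2\gamma)}e^{-(I-j)b(D_{\rm f}-2\gamma)}\le Ie^{-(I-1)b(D_*-2\gamma)}.$$
Together with the retransmission bound, this gives the stated $\epsilon_{\rm dec}$.

*Delay.* Suppose $m_0=m$. Some test (14) fails with probability at most $IMe^{-cb}$, by Hoeffding's inequality. If none fails, some test (15) fails with probability $O(1/N)$, by Chebyshev's inequality. Hence, outside an event of probability $e_0+O(1/N)$, the Rx stops at $T_0+N$ and the Tx sends only $x_0$ after $T_0$. Always $T\le T_0+(1+2\kappa)N$.

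*Detection.* Compare with an idealised system in which the echo book is not conditioned and the Tx always sends $x_0$ after $T_0$. The two systems can be coupled to agree except with probability $e_0+O(1/N)$ under $\mathcal H_1$, and $O(1/N)$ under $\mathcal H_0$.

In the idealised system, the Rx's secret words and filler symbols are independent of $(W_i)$ and of the choices among them. So under either hypothesis $(U_i)$ is i.i.d. from $p_U$ and independent of $(W_i)$. Its variational distance is therefore $\delta_0$, and the triangle inequality completes the proof. ∎

## Appendix B: Proof of Lemma 6

*The message is still uncertain at time $t$.* Let $\Theta=(S,Y^t,V^t)$, and let $\pi$ be the posterior of the message given $\Theta$. Define
$$\imath(m')=\sum_{i\le t}\log\frac{P_{\varphi_i(S,m',V^{i-1})}(Y_i)}{P_0(Y_i)},\qquad\Lambda=\frac1M\sum_{m'}e^{\imath(m')}.$$
The return link factors do not depend on the message, so $\pi(m)=e^{\imath(m)-k}/\Lambda$. Also, $\Lambda$ is the density of $\Theta$ relative to its law under $\mathcal H_0$. Hence $\Pr\{\Lambda<e^{-\eta k/4}\}\le e^{-\eta k/4}$.

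Since $A_i$ is determined before $Y_i$ is drawn, the sum
$$\sum_{i\le t}\mathbf 1\{A_i\le k\}\Big(\log\frac{P_{X_i}(Y_i)}{P_0(Y_i)}-d(X_i)\Big)$$
is a martingale. Its variance is at most $Kk$ by (3), and it equals $\imath(m)-A_t$ when $A_t\le k$. Chebyshev's inequality at deviation $\eta k/4$ yields
$$\Pr\{A_t\le(1-\eta)k,\ \pi(m)>e^{-\eta k/2}\}\le\frac{16K}{\eta^2k}+e^{-\eta k/4}\to0.\tag{16}$$

Let $\mathcal G$ be the event in (7) intersected with $\{\hat m=m,\ \pi(m)\le e^{-\eta k/2}\}$. Its probability is bounded away from zero. If $t=n$, then on $\{T\le n\}$ the decision is a function of $\Theta$, which forces $\Pr\{\mathcal G\}\le e^{-\eta k/2}$. Thus eventually $t<n$.

*Two runs.* Draw $\Theta$, and then two conditionally independent runs up to time $n$ given $\Theta$, each with its own message drawn from $\pi$. Mark the second run by a prime and call the joint law $\mathbb Q$. Then
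$$\mathbb Q(\mathcal G\cap\mathcal G')=\mathbb E\big[\Pr\{\mathcal G\mid\Theta\}^2\big]\ge\Pr\{\mathcal G\}^2,\qquad\mathbb Q(\mathcal G\cap\{m=m'\})\le e^{-\eta k/2}.$$
So $\mathcal F=\mathcal G\cap\mathcal G'\cap\{m\ne m'\}$ has probability bounded away from zero. On $\mathcal F$, an Rx observing $(S,Y'^n)$ stops by time $n$ with a decision different from $m$.

Suppose $\mathbb Q_*$ is a law on the same variables under which $(S,m,Y'^n)$ is distributed as in a real run. Then for any $\lambda$,
$$\epsilon_{\rm dec}\ge\mathbb Q_*(\mathcal F)\ge e^{-\lambda}\,\mathbb Q\Big(\mathcal F\cap\Big\{\log\frac{d\mathbb Q}{d\mathbb Q_*}\le\lambda\Big\}\Big).\tag{17}$$
Two such laws are used. All sums below run over $t<i\le n$. On $\mathcal F$, the Cauchy–Schwarz inequality gives
$$\sum\sqrt{d(X_i)}\le n^{7/8},\qquad\sum\sqrt{d(X_i')}\le n^{7/8}.\tag{18}$$

*The Rx misses the Tx's objection.* Put $X_i^\circ=\varphi_i(S,m,V'^{\,i-1})$. Define $\mathbb Q_*$ by drawing $Y_i'$ from $P_{X_i^\circ}$ instead of $P_{X_i'}$ for $i>t$, leaving every other conditional law unchanged. Then $(S,m,Y'^n,V'^n)$ is a real run, and
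$$\log\frac{d\mathbb Q}{d\mathbb Q_*}=\sum\log\frac{P_{X_i'}(Y_i')}{P_{X_i^\circ}(Y_i')}.$$
Under $\mathbb Q$, this is $\sum D(P_{X_i'}\|P_{X_i^\circ})$ plus a martingale of variance $O(n)$. By (3) and (18), the sum of divergences is at most $(n-t)D_{\rm f}+o(n)$ on $\mathcal F$. Hence (17) gives
$$\log(1/\epsilon_{\rm dec})\le(n-t)D_{\rm f}+o(n).$$

*The Tx misses the wrong echo.* It remains to treat $D_{\rm r}<\infty$. Now define $\mathbb Q_*$ by drawing $Y_i'$ from $P_{X_i}$ and $V_i$ from $B_{U_i'}$ for $i>t$, leaving the other conditional laws as in $\mathbb Q$. This connects the first Tx to the second Rx, so $(S,m,Y'^n,V^n)$ is a real run. Here
$$\log\frac{d\mathbb Q}{d\mathbb Q_*}=\sum\log\frac{P_{X_i'}(Y_i')}{P_{X_i}(Y_i')}+\sum\log\frac{B_{U_i}(V_i)}{B_{U_i'}(V_i)}.$$
Under $\mathbb Q$ this equals, up to a martingale of variance $O(n)$,
$$\sum D(P_{X_i'}\|P_{X_i})+\Xi,\qquad\Xi=\sum D(B_{U_i}\|B_{U_i'}).$$
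The first sum is $o(n)$ on $\mathcal F$, by (3) and (18).

Given $\Theta$ and $\mathcal G\cap\mathcal G'$, the two runs are still independent and identically distributed. As in Plotkin's bound, the definition of $D_{\rm r}$ then gives
$$\mathbb E_{\mathbb Q}[\Xi\mid\mathcal G\cap\mathcal G']\le(n-t)D_{\rm r}.$$
For fixed $\gamma>0$, Markov's inequality shows that $\Xi\le(1+\gamma)(n-t)D_{\rm r}$ with conditional probability at least $\gamma/(1+\gamma)$. Excluding $m=m'$ and martingale deviations above $n^{3/4}$ removes only $o(1)$ probability. So (17) gives
$$\log(1/\epsilon_{\rm dec})\le(1+\gamma)(n-t)D_{\rm r}+o(n).$$
Since $\gamma$ is arbitrary, the lemma follows. ∎

## Appendix C: Proof of Theorems 1 and 2

*Achievability.* Let $Z$ have a density $f$ on $[0,\infty)$ with $\int f^2\le1$, and fix $\eta\in(0,\frac12)$. Choose $J$ with $\Pr\{Z\le J\eta\}\ge1/(1+\eta)$. Let the slot index $j$ be distributed as $\lceil Z/\eta\rceil$ conditioned on $Z\le J\eta$. Then $j\eta$ is stochastically no larger than $Z+\eta$. The Cauchy–Schwarz inequality on each interval gives $\sum p_j^2\le(1+\eta)^2\eta$.

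Choose a kernel with $\bar d/\sqrt{\chi^2}\ge L/(1+\eta)$, and set
$$s=\lceil(1+\eta)^8\eta\,n_0\rceil,\qquad s\tau\bar d=(1+\eta)k,\qquad N=\Big\lceil\frac{n_1}{1-\eta}+\eta n_0\Big\rceil.$$
Use a secret sparse code book in slot $j$, so that $T_0=js$. Then $\tau\to0$ and
$$\sigma^2=\frac{(s\tau)^2\chi^2}s\sum_jp_j^2\le\frac{k^2}{(1+\eta)^2L^2n_0}=\Big(\frac{2\Gamma}{1+\eta}\Big)^2.$$
Lemma 3(a) gives $\delta_0\le(1+o(1))\epsilon_{\rm det}/(1+\eta)$. Lemma 4 and (8) give $e_0\le e^{-ck}=o(\epsilon_{\rm det})$. Also $N/k\to\infty$ and $1/N=o(\epsilon_{\rm det})$. Lemma 5 therefore yields a $(k,\epsilon_{\rm dec},\epsilon_{\rm det})$ code with $T=js+N$ with probability $1-o(1)$, and $T\le js+O(N)$ always.

Let $\eta\to0$ sufficiently slowly. If $n_1=O(n_0)$, the distribution function of $Z$ is achieved, and hence so is every smaller one. For $f=f^*$ one has $\int f^2=1$ and $\mathbb E\,Z=4/9$. Thus $\mathbb E\,T\le(1+o(1))(\frac49n_0+n_1)$, with no condition on $n_1/n_0$.

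If $\log(1/\epsilon_{\rm dec})=o(k)$, then eventually $e_0\le\epsilon_{\rm dec}$. The Rx can then stop at $T_0$ and ignore the return link.

*Converse to Theorem 1.* Let $F$ be achievable. Fix $z\ge0$ and $\eta\in(0,1)$, and put
$$t(z)=\lceil(z+2\eta)n_0\rceil,\qquad n=\max\{t(z),\lfloor n_1+(z+\eta)n_0\rfloor\}.$$
Suppose (7) held with $t=t(z)$ along a subsequence. Lemma 6 would give $t<n$, hence $n-t\le n_1-\eta n_0$, and then
$$n_1D_*\le(n_1-\eta n_0)D_*+o(n_0).$$
This is impossible, so the probability in (7) tends to zero. Together with (6), this gives
$$\liminf\Pr\{A_{t(z)}>(1-\eta)k\}\ge F(z).\tag{19}$$

Take finitely many $c_l,z_l>0$. Define $h=\sum_lc_l\mathbf 1_{[0,z_l]}$ and $h^{(\eta)}=\sum_lc_l\mathbf 1_{[0,z_l+2\eta]}$. Apply Lemma 2 with $\theta=0$ and weights $h_i=H^{-1}\sum_lc_l\mathbf 1\{i\le t(z_l)\}$, where the normaliser satisfies $H\sim\sqrt{n_0}\,\|h^{(\eta)}\|_2$. The argument of $\Phi$ in (5) is
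$$\frac1{LH}\sum_lc_lA_{t(z_l)}\ge\frac{(1-\eta)k}{LH}\sum_lc_l\mathbf 1\{A_{t(z_l)}>(1-\eta)k\}.$$
Since $k/(L\sqrt{n_0})\sim\sqrt{2\pi}\,\epsilon_{\rm det}$, the right side is uniformly $O(\epsilon_{\rm det})$. Also $h_*=O(\epsilon_{\rm det}/k)$. Use the monotonicity of $\Phi$ and $\Phi(y)-\frac12\sim y/\sqrt{2\pi}$ as $y\to0$. Dividing (5) by $\epsilon_{\rm det}$, applying (19) and letting $\eta\to0$ gives
$$\sum_lc_lF(z_l)\le\|h\|_2.\tag{20}$$

It remains to deduce (9), which is an instance of Halperin's level function argument [19]. A single term in (20) gives $F(z)\le\sqrt z$. The least concave majorant $\hat F$ of $F$ therefore lies below $\min\{\sqrt z,1\}$, and is the distribution function of a non-increasing density $f$.

For $u>0$, the function $F(z)-uz$ attains its maximum, by upper semicontinuity. This maximum equals that of $\hat F(z)-uz$, because every line above $F$ lies above $\hat F$. For all but countably many $u$, the latter function has a unique maximiser $z_u$. For these $u$ one has $F(z_u)=\hat F(z_u)$, with $f>u$ before $z_u$ and $f<u$ after it.

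Choose such levels $u_1<\dots<u_r$, put $u_0=0$, and let $h=\sum_l(u_l-u_{l-1})\mathbf 1_{[0,z_{u_l}]}$. Terms with $z_{u_l}=0$ may be dropped. Almost everywhere, $h$ is $f$ rounded down to the nearest level. By (20),
$$\|h\|_2^2\le\int hf=\sum_l(u_l-u_{l-1})F(z_{u_l})\le\|h\|_2.$$
Hence $\|h\|_2\le1$. Refining and extending the levels gives $\int f^2\le1$ by monotone convergence. Since $F\le\hat F$, (9) follows.

*Converse to Theorem 2.* It suffices to consider subsequences along which $n_1/n_0$ converges in $[0,\infty]$ and $\mathbb E\,T=O(n_0+n_1)$.

If the limit is infinite, apply Lemma 6 with $t=0$ and $n=\lfloor(1-\eta)n_1\rfloor$. With (6) it shows that $\Pr\{T\le n\}\to0$. Hence $\mathbb E\,T\ge(1-o(1))n_1$, as required.

Otherwise the variables $(T-n_1)_+/n_0$ are tight. Along a further subsequence they converge in law to some $F$, which is an achievable profile. Let $f$ be as in (9). Since $F(0)=0$, one has $\Pr\{T\le n_1\}\to0$. The mean of $F$ is at least
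$$\int zf(z)\,dz\ge\frac43-\int\Big(\frac43-z\Big)_+f(z)\,dz\ge\frac43-\frac89\|f\|_2\ge\frac49,$$
by the Cauchy–Schwarz inequality. Fatou's lemma now gives $\mathbb E\,T\ge(1-o(1))(\frac49n_0+n_1)$, which is (10). ∎

## Appendix D: Proof of Theorem 4

*Achievability.* The Rx returns every $Y_i$ masked by a fresh secret bit. The Tx thus has noiseless feedback, while $(U_i)$ is uniform and independent of $(W_i)$. Use the data phase from the proof of Theorem 3, of length $s$. Both terminals then know the tentative decision $m_0$.

Let $\phi_i$ be the encoding functions of a Berlekamp code for $M$ messages and length $n-s$. Re-index the remaining channel uses from $1$ and define
$$X_i=\phi_i(m,\bar Y^{i-1})\oplus\phi_i(m_0,\bar Y^{i-1}),\qquad\bar Y_i=Y_i\oplus\phi_i(m_0,\bar Y^{i-1}).$$
Then $\bar Y_i$ equals $\phi_i(m,\bar Y^{i-1})$ plus the channel noise. Decoding $\bar Y^{n-s}$ therefore gives error probability $e^{-(n-s)E_{\rm B}+o(n)}$. If $m_0=m$, the Tx sends only zeros in this phase. The variational distance is thus at most $\delta_0+e_0$, which is eventually below $\epsilon_{\rm det}$. Let $\eta\to0$.

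*Converse.* Take $t$ as in the proof of Theorem 3 and $\pi$ as in Appendix B. By (13) and (16), there is $c>0$ such that eventually $\Pr\{\pi(m)\le e^{-\eta k/2}\}\ge3c$. Also $\Pr\{\pi(m)<c/M\}\le c$.

The messages with posterior in $[c/M,e^{-\eta k/2}]$ therefore have expected total posterior mass at least $2c$. With probability at least $c$ their mass is at least $c$, and for large $k$ there are then at least three of them. Given such a $\Theta$, the rest of the protocol restricted to three of these messages is a feedback code of length $n-t$. Hence
$$\epsilon_{\rm dec}\ge c\cdot\frac{3c}M\,e^{-(n-t)E_{\rm B}-o(n)}.$$
Since $\log M=o(n)$, letting $\eta\to0$ completes the proof. ∎

## References

[1] N. Letzepis, "A finite block length achievability bound for low probability of detection communication," arXiv:1801.05071, 2018.

[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

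[3] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] Q. Zhang, L. Zhou and X. Li, "Exact second-order asymptotics for covert communication over DMCs with variational distance constraints," arXiv:2609.24675, 2026.

[7] M. Tahmasbi, M. R. Bloch and V. Y. F. Tan, "Error exponent for covert communications over discrete memoryless channels," in *Proc. IEEE Inf. Theory Workshop*, 2017.

[8] B. A. Bash, D. Goeckel and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

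[9] S.-Y. Wang, K. S. K. Arumugam and M. R. Bloch, "Bounds on covert capacity with sub-exponential random slot selection," arXiv:2409.07777, 2024.

[10] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Peredachi Inf.*, vol. 12, 1976.

[11] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[12] B. Nakiboğlu and R. G. Gallager, "Error exponents for variable-length block codes with feedback and cost constraints," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] P. Berlin, B. Nakiboğlu, B. Rimoldi and E. Telatar, "A simple converse of Burnashev's reliability function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] S. C. Draper and A. Sahai, "Variable-length channel coding with noisy feedback," *Eur. Trans. Telecommun.*, vol. 19, 2008.

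[15] M. V. Burnashev and H. Yamamoto, "On zero-rate error exponent for BSC with noisy feedback," arXiv:0808.2092, 2008.

[16] Y.-H. Kim, A. Lapidoth and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," arXiv:0909.4203, 2009.

[17] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[18] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. thesis, MIT, 1964.

[19] I. Halperin, "Function spaces," *Canad. J. Math.*, vol. 5, 1953.
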